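# The Tradeoff between Memory, Evaluations, and Parallel Rounds in Learned Predictors for Nonlinear Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned predictors are used in delay compensation to avoid evaluating expensive dynamics online. We determine how much they can save. A predictor may store $S$ bits, obtained by arbitrary training, and may evaluate the dynamics $T$ times per call in $K$ parallel rounds. It keeps no state between calls, and its arithmetic is not counted. For dynamics in a Hölder ball of order $s\ge1$ and input histories with a fixed Lipschitz bound, we find the optimal worst-case error for all $(S,T,K)$, up to logarithmic factors. With $n$ states and $m$ inputs, accuracy $\epsilon$ requires either order $\epsilon^{-(n+m)/s}$ bits or order $\epsilon^{-1/s}$ evaluations, and each suffices alone. A smaller network therefore cannot reduce the order of the online work, but for $s>1$ it can reduce the number of rounds. At optimal work, one round lowers the memory exponent from $(n+m)/s$ to $(n+m)/s^2$, and finitely many rounds lower it to zero. The lower bounds hold for every architecture and training method. For forward complete plants with an input-to-state stabilizing, locally Lipschitz nominal law, the matching predictors give semiglobal practical stability through a rate limiter.

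## 1. Introduction

Remotely operated robots and networked plants receive their commands late. Predictor feedback compensates by applying a delay-free control law to the state that the plant will have when the command arrives (Krstic, 2010). For a nonlinear plant, that state is the solution of an initial value problem, which has to be approximated at every update (Karafyllis and Krstic, 2017).

Bhan, Qin, Krstic and Shi (2025) proposed to replace the solver by a neural operator when the dynamics are expensive to evaluate. They derived a practical stability estimate from a uniform bound on the prediction error, and measured large speedups on a manipulator. Bhan et al. (2026) extended the approach to sampled measurements. These results assert that an accurate network exists. They leave open how large it must be to save any computation, and whether a small network with a few evaluations of the dynamics can outperform both methods.

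In this work, we answer these questions in the worst case over a Hölder ball of dynamics and over uniformly Lipschitz histories. Let $d=n+m$. A stateless predictor with $S$ stored bits, $T$ evaluations and $K$ rounds has optimal error

$$
\Phi(S,T,K)=\min\Big\{S^{-s/d},\ \max\big\{T^{-s},\ S^{-s\vartheta^K/d}\,T^{-s\sigma_K}\big\}\Big\},
\qquad
\vartheta=\frac{sn}{n+1},\quad \sigma_K=\frac1{n+1}\sum_{i=0}^{K-1}\vartheta^i. \tag{1}
$$

The upper bound holds up to a constant, and the lower bound up to a power of $\log(2ST)$. We count only stored bits and evaluations of the dynamics.

The main difficulty is the lower bound. The weights can encode any information about the plant, so the classical method of hiding a bump between evaluation points fails: adding the bump changes the weights. We instead fix a random plant and show that, for every choice of weights, some input history steers it away from the evaluations made in each round. The steering uses the forbidden intersection theorem of Frankl and Rödl (1987).

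The closest results concern one resource at a time. Without training, Kacewicz (1984, 1990) found the optimal rate of fully adaptive ODE solvers and showed that nonadaptive ones suffer a dimension-dependent loss. Without online evaluations, Zenner, Rupp and Schuster (2026) bound the size of Fourier neural operators for controlled ODEs from above. The lower bounds of Lanthaler and Stuart (2023) and Lanthaler (2024) concern general classes of operators. Pan et al. (2026) study memory against computation for warm-started projected gradient descent. To our knowledge, neither the joint tradeoff for ODEs nor its intermediate cases $1<K<\infty$ without training were known.

Several ideas come from elsewhere. Our algorithm follows the coarse-path and interpolation principle of Nievergelt (1964). Shrinking a search region round by round appears in Bubeck and Mikulincer (2020) and Brânzei and Li (2022). Stored bits combined with probes form the systematic data structures of Gál and Miltersen (2007). Our counting uses the compression method, as in Gennaro and Trevisan (2000).

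**Notations.** We write $|\cdot|$ for the maximum norm and $U_t(\theta)=U(t+\theta)$, $\theta\in[-D,0]$, for the input history. The norm $\|f\|_s$ bounds the derivatives of $f$ up to order $\lceil s\rceil-1$, together with the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Thus $s=1$ means bounded and Lipschitz. The *density* of a subset of a finite set is its uniform probability. Constants $c,C>0$ may depend on $n,m,s,D$ and the bounds in Assumption 1, but never on $S,T,K$.

## 2. Technical Background and Preliminaries

### 2.1 Predictor feedback

Consider

$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\quad U\in\mathbb R^m, \tag{2}$$

with $n,m\ge1$ and a known delay $D>0$. The predictor operator sends a state $X$ and a history $U$ to the solution $P=\mathcal P_f(X,U)$ of

$$P(\theta)=X+\int_{-D}^{\theta}f(P(\tau),U(\tau))\,d\tau,\qquad \theta\in[-D,0].$$

Along (2), $\mathcal P_f(X(t),U_t)(0)=X(t+D)$. Predictor feedback evaluates a nominal law $\kappa$ at this point.

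**Assumption 1.** Fix $s\ge1$ and $F,B,V>0$. The dynamics belong to $\mathcal F=\{f:\mathbb R^d\to\mathbb R^n:\|f\|_s\le F\}$. The inputs belong to the set $\mathcal I$ of pairs $(X,U)$ with $|X|\le B$, $\sup|U|\le B$, and $U$ Lipschitz with constant $V$.

### 2.2 Learned, numerical, and hybrid predictors

**Definition.** An *$(S,T,K)$-predictor* has two parts.

1. *Training* is an arbitrary map $\mathcal F\to\{0,1\}^S$. We call its value the weights.
2. *Inference* is a deterministic procedure that receives the weights and $(X,U)$. In each of at most $K$ rounds, it names a batch of points and then receives the values of $f$ at them. Whatever it receives, it names at most $T$ points in total. It returns $\hat P\in\mathbb R^n$.

For integers $S,T\ge1$ and $K\ge0$, the optimal error is

$$E(S,T,K)=\inf_{\text{predictors}}\ \sup_{f\in\mathcal F}\ \sup_{(X,U)\in\mathcal I}\big|\hat P-\mathcal P_f(X,U)(0)\big|.$$

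A neural operator with finite-precision weights has $K=0$, however much data it was trained on. A Runge–Kutta solver has $K=T$. Successive approximation uses one round per sweep. Neural warm starts and learned corrections use all three resources. As in Bhan et al. (2025), each call sees only the current state and history. For a predictor that caches earlier work, our lower bounds apply to its first call.

## 3. Optimal Accuracy of Learned Predictors

Section 3.1 shows what one round can achieve. Section 3.2 treats the total work, and Section 3.3 gives the full tradeoff. Section 3.4 returns to the feedback loop. The proofs are in Appendix B.

### 3.1 Refining a predictor in one round

An approximate prediction confines the true trajectory to a tube. Evaluating $f$ throughout the tube gives a better prediction, and hence a thinner tube.

**Lemma 1.** *Let Assumption 1 hold. Suppose a curve $Y$ with $\sup_\theta|Y(\theta)-\mathcal P_f(X,U)(\theta)|\le\rho$ is known. For every real $T>0$, one round of at most $T$ evaluations gives a curve with error at most*

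$$C\max\big\{T^{-s},\ (\rho^n/T)^{s/(n+1)}\big\}.$$

The curve $Y$ can come from any black box with a uniform error bound, such as a neural operator or a learned vector field.

### 3.2 A small network does not reduce the online work

**Theorem 2.** *Under Assumption 1, for all $S,T\ge1$ and $K\ge0$,*

$$E(S,T,K)\ge c\min\{S^{-s/d},\,T^{-s}\}.$$

The first rate is attained by storing an approximation of $f$, and the second by a solver without training. Hence no hybrid improves on both by more than a constant factor.

### 3.3 The full tradeoff

To account for rounds, we need a combinatorial lemma. Let $\gamma\in(0,1)$ be the absolute constant in Theorem A.2. Let $\ell$ be a sufficiently large integer, let $L$ be a multiple of $8\ell^2$, and put $k=L/\ell^2$.

The *data* $b=(b_Q)_{Q\in\mathcal Q}$ consist of blocks $b_Q\in\{0,1\}^L$, with $|\mathcal Q|L\le2^\ell$. A *query* is a pair $z=(z^\circ,z')$, where $z^\circ\in\{0,1\}^L$ and $z'$ ranges over a finite set. Data and queries are uniformly distributed.

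A *test at $Q$* is a deterministic procedure that receives $z$, adaptively reads at most $T$ bits of $b$, and accepts or rejects. Whenever it accepts, it must have read at most $k$ bits of $b_Q$. Fix at most $2^k$ tests at each block. Call $Q$ *bad* for $b$ if some test at $Q$ and some integer $t\in[L/8,3L/8]$ satisfy

$$
\Pr_z(\text{accept})\ge2^{-\gamma L/2}
\qquad\text{and}\qquad
\Pr_z\big(\text{accept and }\langle b_Q,z^\circ\rangle=t\big)<2^{-2L}. \tag{3}
$$

**Lemma 3.** *Let $0\le T\le2^\ell$ and $\lambda>0$. With probability at least $1-2^{2\ell+2-\lambda}$, the number of bad blocks is less than*

$$\frac{8\lambda}{\gamma L}\max\{1,T/k\}.$$

In the application, $b$ describes the plant, $z$ describes the history, and $\langle b_Q,z^\circ\rangle$ determines a displacement of the state. At a block that is not bad, we can prescribe this displacement while retaining the accepted behavior of the predictor. The failure probability is small enough for a union bound over all $2^S$ weights. This leads to our main result.

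**Theorem 4.** *Under Assumption 1, for all $S,T\ge1$ and $K\ge0$,*

$$\frac{c\,\Phi(S,T,K)}{(\log_2(2ST))^{C}}\ \le\ E(S,T,K)\ \le\ C\,\Phi(S,T,K),$$

*where $\Phi$ is given by (1).*

The lower bound uses only smooth plants and smooth histories, although the higher derivatives of these histories grow with the budget. It remains valid if each evaluation also returns all derivatives of $f$ at the chosen point.

Without training, (1) gives $T^{-s/(n+1)}$ for one round and tends to the classical adaptive rate $T^{-s}$ as $K$ grows. With training, it shows that a simple use of memory is optimal up to logarithms: store a coarse model of $f$, and use it to choose where to evaluate.

### 3.4 Stability under the optimal predictors

Our predictors need not be continuous, and their guarantee requires Lipschitz histories. A rate limiter handles both points. Given an error bound $\epsilon$, set $t_j=j\epsilon$ and let $\hat P_j$ be the prediction from $(X(t_j),U_{t_j})$. Define $U$ by linear interpolation of

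$$U(t_{j+1})=U(t_j)+\operatorname{clip}_{V\epsilon}\big(\kappa(\hat P_j)-U(t_j)\big), \tag{4}$$

where each coordinate is clipped to $[-V\epsilon,V\epsilon]$. Write $\Gamma(t)=|X(t)|+\sup|U_t|$.

**Theorem 5.** *Let $f$ be locally Hölder of order $s\ge1$ and forward complete, with $f(0,0)=0$. Let $\kappa$ be locally Lipschitz, with $\kappa(0)=0$, and let $\dot X=f(X,\kappa(X)+w)$ be input-to-state stable (ISS). For every $R>0$ there are $B,V,\epsilon^*>0$, $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ with the following property. If the predictor has error at most $\epsilon\in(0,\epsilon^*]$ on $\mathcal I$, then every solution of (2), (4) with $\Gamma(0)\le R$ and $R$-Lipschitz initial history satisfies*

$$\Gamma(t)\le\beta(\Gamma(0),t)+\chi(\epsilon),\qquad t\ge0.$$

*An $(S,T,K)$-predictor achieves $\epsilon=C\Phi(S,T,K)$, where $C$ also depends on $f,\kappa,R$.*

This is the estimate of Bhan et al. (2025), with the residual now expressed in computational resources.

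## 4. Consequences for Predictor Design

By Theorem 2, a network much smaller than $\epsilon^{-d/s}$ bits leaves order $\epsilon^{-1/s}$ evaluations to be done online. The next result describes how parallel this work can be.

**Corollary 6.** *Let Assumption 1 hold, let $\epsilon\to0$, and set $T=\lceil C_0\epsilon^{-1/s}\rceil$ for a sufficiently large constant $C_0$.*

*(a) For fixed $K$, the least memory giving error at most $\epsilon$ is $\epsilon^{-\mu_K}$ up to powers of $\log(1/\epsilon)$, where*

$$\mu_K=\frac ds\cdot\frac{\max\{1-\sigma_K,0\}}{\vartheta^K}.$$

*In particular, $\mu_0=d/s$ and $\mu_1=d/s^2$. If $s>1$, then $\mu_K=0$ for all large $K$.*

*(b) If $s=1$ and $S\le\epsilon^{-d'}$ for a fixed $d'<d$, the least number of rounds giving error at most $\epsilon$ is*

$$(1+o(1))\,\frac{\ln\ln(1/\epsilon)}{\ln(1+1/n)}.$$

For comparison, successive approximation needs order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ sweeps even for $\dot X=X$.

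Table 1 evaluates part (a) at the dimensions of a 5-link manipulator. The entries describe the whole class $\mathcal F$. A particular robot may have structure that makes it easier.

*Table 1. Exponents of $1/\epsilon$ for $n=10$ and $m=5$.*

| Smoothness | Evaluations | Memory, $K=0$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|---|---|
| $s=1$ | 1 | 15 | 15 | 15 | 15 | 15 |
| $s=2$ | 0.5 | 7.5 | 3.75 | 1.69 | 0.55 | 0 |
| $s=4$ | 0.25 | 3.75 | 0.94 | 0.16 | 0 | 0 |

The same law holds for control-affine plants, with no regularity of the history.

**Corollary 7.** *Let $n\ge2$ and $s\ge1$. Consider the plants $f_0(x)+g(x)u$ with $\|f_0\|_s,\|g\|_s\le F$, states $|X|\le B$, and all measurable histories bounded by $B$. Let an evaluation return $(f_0(x),g(x))$. Then Theorems 2 and 4 hold with $(n,d)$ replaced by $(n-1,n)$.*

## 5. Conclusion and Future Work

For stateless predictors of Hölder dynamics with Lipschitz histories, we (1) determined the optimal error for every combination of memory, evaluations and rounds, up to logarithms. We (2) showed that a network too small to store the dynamics can save rounds but cannot reduce the order of the work. We (3) transferred the optimal accuracy to a closed-loop stability estimate.

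It remains open whether the logarithms in Theorem 4 can be removed. We have not optimized the dependence on $D$ or the arithmetic cost. Predictors that reuse earlier calls, and histories with uniformly bounded higher derivatives, may obey different tradeoffs.

## Appendix A. Technical Background and Preliminaries

### A.1 Results from the literature

**Theorem A.1** (Kolmogorov and Tikhomirov, 1959). *On a fixed box in $\mathbb R^d$, the class $\mathcal F$ is covered by $2^S$ balls of radius $CS^{-s/d}$ in the supremum norm, with centers in $\mathcal F$.*

**Theorem A.2** (Frankl and Rödl, 1987, two-family theorem). *There is $\gamma\in(0,1)$ such that the following holds for all large $L$. If $\mathcal A,\mathcal B\subset\{0,1\}^L$ each have density at least $2^{-\gamma L}$, then every integer in $[L/8,3L/8]$ equals $\langle a,b\rangle$ for some $a\in\mathcal A$ and $b\in\mathcal B$.*

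### A.2 A recursion for the rate

Define

$$H_0=S^{-1/d},\qquad H_{i+1}=\min\Big\{H_i,\ \max\big\{1/T,\ (H_i^{sn}/T)^{1/(n+1)}\big\}\Big\}. \tag{5}$$

We claim that $\Phi(S,T,K)=H_K^s$. If $H_0\le1/T$, the sequence is constant and the claim is immediate. Otherwise write $H_i=T^{-e_i}$, with $e_0\in[0,1)$, and let $G(e)=\vartheta e+1/(n+1)$. The map $G$ is increasing and $G(e)\ge e$ on $[0,1]$. So the outer minimum in (5) can be dropped, and

$$e_K=\min\{1,G^K(e_0)\}=\min\{1,\vartheta^Ke_0+\sigma_K\}.$$

This gives (1).

If $s>1$, then $G(e)-e\ge\min\{1,n(s-1)\}/(n+1)$ on $[0,1]$. If $s=1$ and $H_0>1/T$, then $TH_K=(TH_0)^{\vartheta^K}$. Consequently,

$$H_K\le2\min\{H_0,1/T\}\qquad\text{for }K\ge\bar K, \tag{6}$$

where $\bar K$ is a constant if $s>1$, and $\bar K\le C\log_2\log_2(4T)$ if $s=1$.

### A.3 A family of hard plants

After rescaling $x$, $u$ and time by fixed factors, we may assume the following. The prediction interval is $[0,1]$. The set $\mathcal I$ contains all $X\in[0,1]^n$ and all $U:[0,1]\to[0,1]^m$ with $|\dot U|\le2$. The class $\mathcal F$ contains every $f$ of sufficiently small norm. This changes errors only by a constant factor.

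Write $u=(u_1,w)$, where $w$ is absent if $m=1$. We use $u_1$ as a clock and hold $w$ constant.

Let $\omega_0$ be the identity on $[0,1]$. Let $\omega_1\ne\omega_0$ be a smooth diffeomorphism of $[0,1]$ that is the identity outside $(1/2,3/4)$ and satisfies $\omega_1'\le2$. Choose $\varphi,\varphi_0\in C_c^\infty(0,1)$ with

$$\int_0^1\varphi\circ\omega_\zeta=\zeta,\qquad\int_0^1\varphi_0\circ\omega_\zeta=1\qquad(\zeta=0,1).$$

This is possible because the two integrals are linearly independent functionals.

A *level* consists of an interval $J\subset[0,1]$, a dyadic width $h$ with $L=|J|/h$ an integer, a coordinate vector $\mathbf e_\nu$, a margin $\eta\le1/4$, and an amplitude $\alpha$. Split $J$ into intervals $[\tau_i,\tau_i+h]$, $1\le i\le L$. Split the $(x,w)$-space $[0,1]^{d-1}$ into cubes $Q$ of side $h$.

The *core* of $Q$ consists of its points at distance at least $\eta h$ from its boundary. Let $\Theta_Q$ be smooth, supported in the interior of $Q$, and equal to one on the core, with derivatives of order $r$ bounded by $C_r(\eta h)^{-r}$. For bits $b_{Q,i}$, set

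$$f_b(x,u)=\alpha h^s\sum_{Q,i}\Theta_Q(x,w)\,\big(b_{Q,i}\varphi-\tfrac14\varphi_0\big)\Big(\frac{u_1-\tau_i}{h}\Big)\,\mathbf e_\nu .$$

A string $z\in\{0,1\}^L$ defines the history

$$U_1(\tau)=\tau_i+h\,\omega_{z_i}\big((\tau-\tau_i)/h\big),\qquad\tau\in[\tau_i,\tau_i+h].$$

For several levels on nonoverlapping intervals, we add the fields and use one string per level. Outside these intervals, $U_1(\tau)=\tau$. The histories are smooth and admissible.

The bumps have disjoint supports, which gives three properties.

- **(P1)** $\|f_b\|_s\le C\alpha\eta^{-s}$.
- **(P2)** The value and derivatives of $f_b$ at a point depend on at most one bit. That bit belongs to a cube containing the $(x,w)$-component of the point.
- **(P3)** During $J$, the state moves by at most $C\alpha h^s|J|$. If the pair formed by the state and $w$ stays in the core of $Q$, the net displacement is exactly

$$\alpha h^{s+1}\big(\langle b_Q,z\rangle-L/4\big)\mathbf e_\nu .$$

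## Appendix B. Proofs of Technical Results

### B.1 Proof of Lemma 1

Write $P=\mathcal P_f(X,U)$. For $0<h\le1$, take a grid of $O(1/h)$ times $\theta_i$ with spacing at most $h$. Select all cubes of the grid $h\mathbb Z^d$ that meet one of the sets

$$\{(x,u):|x-Y(\theta_i)|\le\rho+C_1h,\ |u-U(\theta_i)|\le Vh\}.$$

On each selected cube, interpolate $f$ by a tensor-product polynomial of degree $\lceil s\rceil-1$. This takes one round of at most $Ch^{-1}(1+\rho/h)^n$ evaluations. It gives $\hat f$ with $|\hat f-f|\le Ch^s$ on those cubes.

Apply Euler's method to $\hat f$ with step at most $h^s$. As long as its nodes lie in the selected cubes, this is Euler's method for the Lipschitz field $f$, perturbed by $O(h^s)$. The discrete Gronwall inequality bounds the error by $C_2h^s$, with $C_2$ independent of $C_1$.

Since $P$ is $F$-Lipschitz and $h^s\le h$, the choice $C_1=C_2+F$ keeps all nodes in the selected cubes, by induction. The Euler polygon therefore has error $O(h^s)$.

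Finally, take $h=C'\max\{1/T,(\rho^n/T)^{1/(n+1)}\}$, with $C'$ large enough to meet the budget. If $h>1$, make no evaluations and return the constant curve $X$. Its error is at most $FD\le FDh^s$. ∎

### B.2 Proof of Theorem 2

Use one level with $J=[0,1]$ and $\eta=1/4$. Take $\alpha$ to be a small constant, so that $f_b\in\mathcal F$ and a trajectory starting at the center of a cube stays in its core. Let $L=1/h$ be the least power of two with $L\ge200T$ and $L^d\ge100S$. There are $L^{d-1}$ cubes and $L^d$ bits.

Suppose a predictor has error at most $\alpha h^s/16$. For each $b$ and each cube $Q$, run it from the center of $Q$ twice: with $z=b_Q$, and with the complementary string. The *record* of $b$ consists of its weights and the positions and values of all bits revealed in these runs.

By (P2), at most $2TL^{d-1}\le L^d/100$ bits are revealed. The entropy bound for binomial sums shows that there are at most $2^{S+0.1L^d}$ records.

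Let $b'$ have the same record as $b$. Then each run made for $b$ returns the same answer on $f_{b'}$. By (P3), each of the two inner products changes by at most $L/8$ when $b_Q$ is replaced by $b'_Q$. The two absolute changes sum to the Hamming distance between $b_Q$ and $b'_Q$.

Thus $b'$ is within Hamming distance $L^d/4$ of $b$, and at most $2^{0.82L^d}$ arrays share a record. This gives $2^{L^d}\le2^{0.93L^d}$, a contradiction. Since $h\ge c\min\{S^{-1/d},1/T\}$, the theorem follows. ∎

### B.3 Proof of Lemma 3

Put $\pi=1/\max\{1,T/k\}$. Form a random set $\mathcal R\subset\mathcal Q$, independent of $b$, by including each block independently with probability $\pi$. We show that bad blocks in $\mathcal R$ usually allow $b$ to be compressed.

**Labels.** Fix $\mathcal R$. A *label* consists of a block $Q\in\mathcal R$, a test at $Q$, an integer $t\in[L/8,3L/8]$, and a set $I$ of at most $5k$ bit positions. There are at most

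$$2^\ell\cdot2^k\cdot2^\ell\cdot2^{5k(\ell+1)}\le2^{7k\ell}$$

labels. Given a label, the *view* $v$ of $b$ consists of its bits in $I$ and in all blocks outside $\mathcal R$. Let $Z(v)$ be the set of queries that the test accepts for every array with view $v$.

Call the label *useful* for $b$ if $Z(v)$ has density at least $2^{1-\gamma L}$ and $b$ satisfies the second inequality in (3).

**A useful label saves bits.** Fix a label and a view $v$. Let $\mathcal A$ be the set of values of $b_Q$ among arrays that have this view and for which the label is useful. Suppose $\mathcal A$ is nonempty.

Let $\mathcal B$ be the set of $z^\circ$ whose section in $Z(v)$ has density at least $2^{-\gamma L}$. Then $\mathcal B$ itself has density at least $2^{-\gamma L}$.

If $\langle b_Q,z^\circ\rangle=t$ for some $b_Q\in\mathcal A$ and $z^\circ\in\mathcal B$, the second probability in (3) is at least $2^{-L-\gamma L}\ge2^{-2L}$. This contradicts usefulness. Theorem A.2 therefore gives $|\mathcal A|<2^{(1-\gamma)L}$.

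Now suppose that $b$ has useful labels at $M\ge1$ distinct blocks. Specify these labels, the values of the bits in their sets $I$, and all bits outside the $M$ blocks. This determines the $M$ views. One element from each of the corresponding sets $\mathcal A$ then determines $b$. Hence, for every $\mathcal R$, this event has probability at most

$$2^{(7k\ell+5k-\gamma L)M}\le2^{-\gamma LM/2}, \tag{7}$$

because $k\ell=L/\ell$ and $\ell$ is large.

**A bad block often has a useful label.** Fix $b$, a bad block $Q$, and a test and integer satisfying (3). Condition on $Q\in\mathcal R$.

For each accepted query, the expected number of bits read in $\mathcal R\setminus\{Q\}$ is at most $\pi T\le k$. This number exceeds $4k$ with probability at most $1/4$. By a second application of Markov's inequality, with probability at least $1/2$, at least half of the accepted queries read at most $5k$ bits in $\mathcal R$.

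In that case, a fraction at least $2^{-7k\ell}$ of those queries read the same set $I$ of positions in $\mathcal R$. Their runs depend only on the view, so they belong to $Z(v)$. The density of $Z(v)$ is thus at least $2^{-\gamma L/2-1-7k\ell}\ge2^{1-\gamma L}$, and the label is useful.

**Conclusion.** Let $N=\lceil8\lambda/(\gamma\pi L)\rceil$. If $b$ has at least $N$ bad blocks, the expected number of blocks with a useful label is at least $\pi N/2$. That number is then at least $\pi N/4$ with probability at least $\pi N/(4|\mathcal Q|)\ge2^{-2\ell-2}$. Averaging over $b$ and applying (7) with $M=\lceil\pi N/4\rceil$ gives

$$\Pr_b(\text{at least }N\text{ bad blocks})\le2^{2\ell+2}\,2^{-\gamma\pi NL/8}\le2^{2\ell+2-\lambda}.\qquad∎$$

### B.4 Proof of Theorem 4: upper bound

Apply Theorem A.1 on a box containing all trajectories from $\mathcal I$. Store the index of a center close to $f$. By Gronwall's inequality, its trajectory has error at most $\rho_0=CH_0^s$. For $S=1$, the constant curve already gives this bound without training.

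If $H_0\le1/T$ or $K=0$, we are done. Otherwise apply Lemma 1 in rounds $i=1,\dots,K$, with budgets $2^{i-K-1}T$. These sum to less than $T$. If $s>1$, (6) allows us to assume $K\le\bar K$.

Let $\rho_i$ be the resulting error bounds, and put $y_i=\max\{1,\rho_i/H_i^s\}$. Lemma 1 and (5) give

$$y_i\le C\,2^{s(K+1-i)}\,y_{i-1}^{\vartheta}.$$

Thus $\log y_K\le C\sum_{j=0}^K(j+1)\vartheta^j$. This sum is bounded, because $K\le\bar K$ when $s>1$, and $\vartheta<1$ when $s=1$. ∎

### B.5 Proof of Theorem 4: lower bound

For $K\ge\bar K$, the claim follows from Theorem 2 and (6). Assume $K<\bar K$, and fix an inference procedure.

**Step 1: scales.** Let $q\ge8/\gamma$ be a fixed power of two. Let $\ell$ be the least power of two above $\max\{\ell_0,\,2(s+d)\log_2(ST)\}$, and set

$$\eta=\ell^{-A},\qquad\alpha=\eta^{s+1}.$$

Since $K\le C\log\ell$, we can choose the constant $A\ge6$ so that $2^K\ell^2\eta\le1$. The constant $\ell_0$ is chosen last, large enough for all estimates below.

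Define $a_0=1$ and $a_{i+1}=\vartheta a_i+s+2$. This sequence is nondecreasing. It is bounded by a constant for $i\le K$, since either $K$ is bounded or $\vartheta<1$. Put

$$h_j=q^{-j},\qquad L_j=\frac1{\ell h_j},\qquad k_j=\frac{L_j}{\ell^2},\qquad r_j=\frac{\alpha h_j^s}{8\ell}.$$

Let $j_i$ be the least integer with $h_{j_i}\le\eta^{a_i}H_i$. Then $j_0\le\dots\le j_K$. Let $\rho_i$ be the largest power of two not exceeding $r_{j_i+n}/2$. We have

$$\eta^{s+2+sa_i}H_i^s\le\rho_i\le h_{j_i}. \tag{8}$$

For $j_0\le j\le j_K$, use a level of width $h_j$ on the interval $[(j-1)/\ell,j/\ell]$, in the direction $\nu\equiv j\pmod n$. Since $H_K\ge1/(ST)$, our choice of $\ell$ ensures

$$j_K\le\ell,\qquad h_j^{-d}\le2^\ell,\qquad2^{-\ell}\le\rho_K\le\eta h_j,\qquad L_j\ge\ell^5.$$

By (P1), all resulting plants lie in $\mathcal F$. By (P3), inner products in $[L_j/8,3L_j/8]$ produce displacements covering $[-r_j,r_j]$ with spacing $8r_j/L_j$.

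By (5), either $TH_{i+1}\le1$ or $TH_{i+1}^{n+1}\le H_i^{sn}$. In the first case, $Th_{j_{i+1}}\le\eta$. In the second, (8) gives $Th_{j_{i+1}}^{n+1}/\rho_i^n\le\eta^{s+2}$. Therefore

$$T\min\{1,(h_{j_{i+1}}/\rho_i)^n\}\le k_{j_{i+1}}/4. \tag{9}$$

The same alternative for $i=0$, with $H_1\le H_0\le1$ and $s\ge1$, gives $STH_1^{d+1}\le1$. Hence

$$Sh_j^d\le\eta^2\quad(j\ge j_0),\qquad STh_j^{d+1}\le\eta^2\quad(K\ge1,\ j\ge j_1). \tag{10}$$

**Step 2: the tests.** A *grid point* is the center of a dyadic cube of side $2^{-\ell}$. The initial state and $w$ will be grid points. Let $z=(z^j)_j$ collect the strings of all levels, and let $X^j$ be the state at the start of level $j$. This state depends on $b$ only through earlier levels.

For a dyadic cube $\Omega_i\subset[0,1]^n$ of side $\rho_i$, let $\Omega_i^+$ be the dyadic cube of side $h_{j_i}$ containing it. We use two conditions on $z$.

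- **Near$(j,\Omega)$.** For every $p\in\Omega$ and every coordinate $\nu$, we have $|X^j_\nu-p_\nu|\le r_{j(\nu)}$. Here $j(\nu)$ is the first integer at least $j$ that is congruent to $\nu$ modulo $n$.
- **Sparse$(i,\Omega_i)$.** At most $k_{j_i}$ points named in the first $i$ rounds have their $x$-component in $\Omega_i^+$.

Fix the weights, a level $j$ with direction $\nu$, and the bits of all other levels. We apply Lemma 3 to the bits of level $j$, with $z^\circ=z^j$, using two kinds of test.

A *steering test* is defined when $j_i\le j<j_{i+1}$. Its parameters are the initial state, $w$, cubes $\Omega_{i+1}\subset\Omega_i$, a grid point $p\in\Omega_{i+1}$, and an integer $t\in[L_j/8,3L_j/8]$. It accepts if Near$(j,\Omega_{i+1})$, Sparse$(i,\Omega_i)$ and Sparse$(i+1,\Omega_{i+1})$ all hold, and

$$\Big|X^j_\nu+\frac{8r_j}{L_j}\Big(t-\frac{L_j}4\Big)-p_\nu\Big|\le\frac{8r_j}{L_j}. \tag{11}$$

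This test needs the answers of only the first $i$ rounds, since they determine the points named in round $i+1$.

A *final test* is defined when $j=j_K$. Its parameters are the initial state, $w$, a cube $\Omega_K$, a grid point $p\in\Omega_K$, and a sign. It accepts if Near$(j,\Omega_K)$ and Sparse$(K,\Omega_K)$ hold and $\hat P_\nu-X^j_\nu$ has that sign. Zero counts as positive.

Attach each test to the level-$j$ cube $Q$ containing $(p,w)$. The $x$-projection of $Q$ lies in $\Omega_i^+$, where $i=K$ for a final test. By (P2), an accepting test has read at most $k_{j_i}\le k_j$ bits of $b_Q$.

There are at most $2^{C\ell}\le2^{k_j}$ tests. Each reads at most $T_j$ bits, where $T_j=0$ if $K=0$ or $j<j_1$, and $T_j=T$ otherwise.

**Step 3: one plant for all weights.** Apply Lemma 3 with $\lambda=S+4\ell$, and take a union bound over the $2^S$ weights and at most $\ell$ levels. With probability at least $1/2$ over $b$, for every choice of weights and every level, the fraction of bad cubes is at most

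$$h_j^{d-1}\,\frac{8(S+4\ell)}{\gamma L_j}\max\{1,T_j/k_j\}\le C\ell^2Sh_j^d\max\{1,\ell^3T_jh_j\}\le\eta.$$

The last inequality uses (10). Fix such a $b$ and any weights. The plant stays fixed for the rest of the proof.

Call a grid point $(p,w)$ *unsafe* if, at some level, its cube is bad or it lies within $2\eta h_j$ of the boundary of that cube. The unsafe fraction is at most $\delta=C\ell\eta$, and $2^K\delta<1$.

By averaging, there are $w$ and a dyadic cube $\Omega_0$ of side $\rho_0$ whose unsafe fraction, for this $w$, is at most $\delta$. Fix them, and take any grid point of $\Omega_0$ as the initial state.

If $p\in\Omega$ is safe and Near$(j,\Omega)$ holds, the state stays within $Cr_j\le\eta h_j$ of $p$ during level $j$. The exact displacement formula in (P3) then applies, at a cube that is not bad.

**Step 4: steering past each round.** We prove by induction on $i\le K$ that there are a cube $\Omega_i$ and a set $Z_i$ of queries such that:

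1. the unsafe fraction of $\Omega_i$ is at most $2^i\delta$;
2. $Z_i$ has density at least $2^{-\gamma L_{j_i}/4-i}$;
3. Near$(j_i,\Omega_i)$ and Sparse$(i,\Omega_i)$ hold on $Z_i$.

For $i=0$, take all queries. Now assume the claim for some $i<K$, and divide $\Omega_i$ into dyadic cubes of side $\rho_{i+1}$. At least half of these have unsafe fraction at most $2^{i+1}\delta$.

Fix $z\in Z_i$. For a uniformly chosen subcube $\Omega_{i+1}$, the expected number of points from the first $i+1$ rounds with $x$-component in $\Omega_{i+1}^+$ is at most the left side of (9). So Sparse$(i+1,\Omega_{i+1})$ fails for at most a quarter of the subcubes.

By averaging, some subcube $\Omega_{i+1}$ satisfies condition 1 and is sparse for at least half of $Z_i$. Keep those queries. They satisfy Near$(j_i,\Omega_{i+1})$, because $\Omega_{i+1}\subset\Omega_i$. If $j_{i+1}=j_i$, the induction step is complete.

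Otherwise choose a safe point $p\in\Omega_{i+1}$, and treat $j=j_i,\dots,j_{i+1}-1$ in order. Suppose that Near$(j,\Omega_{i+1})$ and both sparsity conditions hold on a set of density at least $2^{-\gamma L_j/4-K}$. This is true for $j=j_i$.

For each query in that set, some integer $t\in[L_j/8,3L_j/8]$ satisfies (11). One value of $t$ serves a fraction at least $1/L_j$ of these queries. The corresponding steering test therefore accepts with probability at least $2^{-\gamma L_j/2}$.

Its cube is not bad. Hence the accepted queries with $\langle b_Q,z^j\rangle=t$ have density at least

$$2^{-2L_j}\ge2^{-\gamma L_{j+1}/4}.$$

They satisfy both sparsity conditions. For each of them and each $p'\in\Omega_{i+1}$, (P3) and (11) give

$$|X^{j+1}_\nu-p'_\nu|\le8r_j/L_j+\rho_{i+1}\le r_{j+n}.$$

The other coordinates are unchanged, so Near$(j+1,\Omega_{i+1})$ holds. On reaching $j_{i+1}$, we obtain $Z_{i+1}$.

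**Step 5: the error.** Let $j=j_K$, and choose a safe point $p\in\Omega_K$. On at least half of $Z_K$, the difference $\hat P_\nu-X^j_\nu$ has the same sign. The corresponding final test accepts with probability at least $2^{-\gamma L_j/2}$.

Take $t=L_j/8$ if the sign is positive, and $t=3L_j/8$ otherwise. Since the cube of the test is not bad, some accepted query has $\langle b_Q,z^j\rangle=t$.

For this query, the last level moves coordinate $\nu$ by $r_j$ away from $\hat P_\nu$, and the state is constant afterwards. The error is at least

$$r_{j_K}\ge\eta^{C}H_K^s\ge\frac{c\,\Phi(S,T,K)}{(\log_2(2ST))^{C'}}.$$

This holds for every choice of weights, including the one that training assigns to $f_b$. ∎

### B.6 Proof of Theorem 5

Let $P(t)=X(t+D)$ and $w(t)=U(t)-\kappa(P(t))$, so that $\dot P=f(P,\kappa(P)+w)$.

Forward completeness bounds the reachable sets for bounded initial states, inputs and times (Lin, Sontag and Wang, 1996). Local Lipschitz continuity, together with $f(0,0)=0$ and $\kappa(0)=0$, then gives

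$$\sup_{[0,D]}|X|+|w(0)|\le C_1\Gamma(0).$$

As long as $|w|\le C_1R+1$, the ISS estimate bounds $X$, $P$ and $U$ by a constant $B$ independent of $V$ and $\epsilon$. Let $\Lambda$ be a Lipschitz constant of $\kappa$ on $|x|\le B+1$, and let $M$ bound $|f|$ on $|x|,|u|\le B$. Set $V=\max\{R,\Lambda(M+2)+1\}$.

By (4), every call made during this time lies in $\mathcal I$. For $\epsilon\le1$, it follows that

$$
\begin{aligned}
|w(t_{j+1})|&\le\max\{|w(t_j)|+\Lambda\epsilon-V\epsilon,\,0\}+\Lambda(1+M)\epsilon\\
&\le\max\{|w(t_j)|-\epsilon,\ \Lambda(1+M)\epsilon\}.
\end{aligned}
$$

Between samples, $w$ changes by at most $(V+\Lambda M)\epsilon$. Therefore

$$|w(t)|\le\max\{C_1\Gamma(0)-t,\,0\}+C_2\epsilon.$$

If $C_2\epsilon<1$, the bound $C_1R+1$ is never reached, so this estimate holds for all $t\ge0$. Applying the ISS estimate on $[0,t/2]$ and then on $[t/2,t]$ bounds $|P(t)|$ by a $\mathcal{KL}$ function of $(\Gamma(0),t)$ plus a $\mathcal K_\infty$ function of $\epsilon$. The bound on $\Gamma$ follows from $U=\kappa(P)+w$, the identity $X(t)=P(t-D)$, and the initial estimate on $[0,D]$.

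Finally, multiply $f$ by a smooth, compactly supported cutoff equal to one along all trajectories from $\mathcal I$. The product lies in $\mathcal F$ for some $F$ and has the same predictor on $\mathcal I$. Theorem 4 gives the last assertion. ∎

### B.7 Proofs of Corollaries 6 and 7

**Corollary 6.** By (1), $\Phi\le T^{-s}$ holds exactly when $S\ge T^d$ or $S^{\vartheta^K/d}\ge T^{1-\sigma_K}$. Since $\vartheta^K+\sigma_K\ge1$, the first condition implies the second. Solving the second for $S$ and applying both bounds of Theorem 4 gives (a).

In (b), $\Phi=T^{-1}(TS^{-1/d})^{\vartheta^K}$, and $\ln(TS^{-1/d})$ is of order $\ln(1/\epsilon)$. By Theorem 4, the condition $\vartheta^K\ln(1/\epsilon)\le c$ is sufficient, and $\vartheta^K\ln(1/\epsilon)\le C\ln\ln(1/\epsilon)$ is necessary. As $1/\vartheta=1+1/n$, the claim follows. ∎

**Corollary 7.** For the lower bounds, take the hard plants with $n-1$ states and one input. Generate that input by an additional state $\dot x_n=cu_1$. The resulting plant is control-affine and, after the rescaling in Appendix A.3, its inputs are bounded by $B$. Each evaluation of it amounts to one evaluation of the hard plant.

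For the upper bound, store and interpolate $(f_0,g)$ in $\mathbb R^n$. We may assume $\rho\le C$. The neighborhood of radius $\rho+Ch$ of $Y$ lies within $2\rho+Ch$ of a curve of bounded length. It therefore meets at most $Ch^{-1}(1+\rho/h)^{n-1}$ grid cubes.

In Euler's method, replace $U$ on each step by its average over that step. The local error remains quadratic in the step, because the plant is control-affine and $U$ is bounded. Lemma 1 then holds with $n-1$ in place of $n$, and Appendix B.4 applies with $d=n$. ∎
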